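# MODEL EQUIVALENCE OF COMPOSITIONAL EXPRESSIONS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

A compositional expression generates a model, namely the set of probability distributions obtained by evaluating it on all admissible tables. Sequential expressions generate the Bayesian models, and a graphical test tells whether two of these coincide. We prove that, when arbitrary parentheses are allowed, no algorithm decides whether two expressions generate the same model for all finite domains of their variables. This holds even if one expression is obtained from the other by deleting a single term, and even if only positive distributions or only polynomial equality constraints are compared. Hence no effective system of transformation rules captures model equivalence. For fixed domains the problem is decidable, but it is #P-hard under Turing reductions already for binary variables.

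*Keywords:* Bayesian model, compositional expression, compositional model, equivalence problem, Hilbert's tenth problem

*Classification:* 03D35, 62H22, 68Q17, 68T37

## 1. INTRODUCTION

The composition operator of Jiroušek [6] assembles a multidimensional probability distribution from tables on smaller sets of variables. In the original theory the tables are composed from left to right. Malvestuto [13, 14] allowed arbitrary parentheses and so obtained *compositional expressions*. Each expression generates a *model*, the set of distributions that it yields as its tables vary. In [15] he proved that the left-to-right (*sequential*) expressions generate exactly the Bayesian models.

Different structures may describe the same model, so every such formalism has an equivalence problem. Verma and Pearl [20] solved it for Bayesian models and Frydenberg [4] for chain graphs. Chickering [2] showed that equivalent acyclic digraphs are connected by elementary arc reversals. Kratochvíl [8] (see also [7]) gave an equivalence test and elementary operations for sequential compositional models. This paper addresses the general case:

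> Is there an algorithm that decides whether two compositional expressions generate the same model for all finite domains of their variables?

We prove that there is none. From a Diophantine equation we construct two expressions that differ in one term. If the equation has no solution, their models are equal for all domains, distributions with zeros included. If it has a solution, then for suitable domains one model satisfies a polynomial equation that the other violates (Theorem 6.3). General compositional models therefore have no computable canonical form and no effective complete set of elementary operations. The quantification over domains is essential, because for fixed domains the problem is decidable. We show, however, that it is #P-hard for binary variables (Theorem 7.1).

Our question differs from the equivalence studied in [13], where the *same* tables are substituted in both expressions. Here each expression chooses its own tables, as in the comparison of representation powers in [15].

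The closest undecidability results concern intersections of models. Li [11] and Kühne and Yashfe [9] proved that implication between conditional independences is undecidable. Li [12] proved the same for the inclusion of the intersection of two Bayesian models in a third. Those proofs use simultaneous constraints to force algebraic structure on a distribution. A single compositional model calls for a different method, since its positive part is the image of freely varying tables under a rational map.

Our method is to make the equality of two models depend on whether a *supply* of parameters meets a *demand*, both being functions of the domain sizes. Two earlier ideas lie behind it. Evans and Didelez [3] and Armen and Evans [1] showed that reweighting a Bayesian model can create constraints that are neither independences nor factorizations. Ioannidis and Ramakrishnan [5] turned Hilbert's tenth problem into an inequality between cardinalities, in the setting of query containment.

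Section 2 fixes notation and records two elementary lemmas. Section 3 defines model equivalence and the class of expressions that we use. Section 4 gives the construction, and Section 5 compares the two resulting models. Undecidability is proved in Section 6 and hardness for binary variables in Section 7. Section 8 lists some remaining questions.

## 2. PRELIMINARIES

A *domain assignment* $d$ gives each variable $A$ a positive integer $d(A)$, its *size*; the values of $A$ are $0,\dots,d(A)-1$. Juxtaposition of variables and sets denotes union. For a set $X$ of variables, $\mathbf X$ is the set of its configurations and $d(X)=|\mathbf X|$. The restriction of $\mathbf x\in\mathbf X$ to $Y\subseteq X$ is $\mathbf x_Y$, and $\mathbf 0$ is the configuration with all values zero. The indicator of a condition is written $\mathbb 1(\cdot)$.

### 2.1. Composition

For a non-negative function $f(X)$, we write $f^{\downarrow Y}$ for its sum over the variables outside $Y$ and $\|f\|$ for its support. The function is *positive* if $\|f\|=\mathbf X$.

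A probability distribution $g(X)$ is *composable* with a probability distribution $h(Y)$ if $\|g^{\downarrow X\cap Y}\|\subseteq\|h^{\downarrow X\cap Y}\|$. In this case
$$g\triangleright h=\frac{g\,h}{h^{\downarrow X\cap Y}},$$
where $h^{\downarrow\emptyset}=1$ and $1/0$ is read as $0$. This is a probability distribution on $XY$. Its marginal on $X$ is $g$, and it is non-zero exactly where both $g$ and $h$ are.

### 2.2. Products of positive functions

The *active set* of a configuration is the set of variables to which it gives a non-zero value. Let $\mathcal F$ be a non-empty family of subsets of $X$. An *$\mathcal F$-corner* is a configuration of $X$ whose active set lies in a member of $\mathcal F$. An *$\mathcal F$-product* is a product of positive functions, each depending only on one member of $\mathcal F$. Let $e_{\mathbf x}$ be the indicator function of agreement with $\mathbf x$ on the active set of $\mathbf x$. The next lemma is the usual corner parametrization of a log-linear model [10].

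**Lemma 2.1.** (i) The $\mathcal F$-products are the functions $\prod_{\mathbf x}t_{\mathbf x}^{\,e_{\mathbf x}}$, with one positive parameter $t_{\mathbf x}$ for each $\mathcal F$-corner $\mathbf x$. The parameter $t_{\mathbf 0}$ is a constant factor.

(ii) An $\mathcal F$-product can be given arbitrary positive values at the $\mathcal F$-corners.

*Proof.* The functions of one variable are spanned by the constant $1$ and the indicators of its non-zero values. Hence the functions of $Y\subseteq X$ are spanned by those $e_{\mathbf x}$ for which the active set of $\mathbf x$ lies in $Y$. Taking logarithms gives (i).

We have $e_{\mathbf x}(\mathbf x)=1$. If $\mathbf x'\ne\mathbf x$ and $e_{\mathbf x}(\mathbf x')\neq0$, then $\mathbf x'$ has a strictly larger active set than $\mathbf x$. So the matrix $(e_{\mathbf x}(\mathbf x'))$ indexed by the corners is triangular with unit diagonal, which gives (ii). □

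### 2.3. Positive factorizations

A matrix $c(A,B)$ has a *positive factorization of width $r$* if
$$c(a,b)=\sum_{s=1}^r g_s(a)\,z_s(b)\tag{1}$$
with all $g_s$ and $z_s$ positive. We need two simple perturbation facts.

**Lemma 2.2.** A matrix $c$ has a positive factorization of width $r$ in each of the following cases:

(i) $c$ is positive and has $r$ rows;

(ii) $c$ has the form (1) with all $g_s,z_s$ non-negative and with $g_1,z_1$ positive.

*Proof.* For (i), write $c=G(G^{-1}c)$, where $G$ is a positive matrix close enough to the identity.

For (ii), replace $z_s$ by $z_s+\varepsilon z_1$ for $s>1$, and $g_1$ by $g_1-\varepsilon\sum_{s>1}g_s$. The sum (1) is unchanged. For small $\varepsilon>0$, all $z_s$ are now positive and $g_1$ remains positive. Repeat the operation with the roles of $g$ and $z$ exchanged. □

## 3. COMPOSITIONAL MODELS

### 3.1. Model equivalence

We use the terminology of [15]. A *compositional expression* is a fully parenthesized expression formed with $\triangleright$ from non-empty sets of variables. The occurrences of these sets are its *terms*, and their union is its *frame*. An *interpretation* assigns to each term a probability distribution on it; different occurrences of a set may receive different distributions. An interpretation is *valid* if all the compositions needed to evaluate the expression are defined.

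The *model* $\mathcal M_d(\theta)$ is the set of values of $\theta$ under valid interpretations, for the domain assignment $d$. The set of its positive members is $\mathcal M_d^+(\theta)$. Two expressions $\theta$ and $\eta$ with the same frame are *model-equivalent* if
$$\mathcal M_d(\theta)=\mathcal M_d(\eta)\quad\text{for every }d .$$

**Remark 3.1.** If the value of an expression is non-zero at a configuration, then the value of each subexpression is non-zero at the corresponding restriction. So the members of $\mathcal M_d^+(\theta)$ are exactly the values of $\theta$ under interpretations by positive distributions. All such interpretations are valid.

### 3.2. Sweeps

A *plain step* is a non-empty set of variables. A *product step* is an expression $X\triangleright Y$ in which $X$ and $Y$ are disjoint non-empty sets. The *sweep* with steps $\zeta_1,\dots,\zeta_\ell$ is the expression
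$$\langle\zeta_1,\dots,\zeta_\ell\rangle=(\zeta_\ell)\triangleright\Big(\cdots\triangleright\big((\zeta_2)\triangleright(\zeta_1)\big)\cdots\Big).$$
The steps are thus listed in the order in which they act.

**Lemma 3.2.** Let $\theta$ be an expression with frame $V$.

(i) $\mathcal M_d(X\triangleright\theta)$ consists of all probability distributions $\psi(X)\,q(V)$ with $\psi\ge0$ and $q\in\mathcal M_d(\theta)$.

(ii) Let $X$ and $Y$ be disjoint non-empty subsets of $V$. Then $\mathcal M_d((X\triangleright Y)\triangleright\theta)$ consists of all distributions $\alpha(X)\beta(Y)\,q/q^{\downarrow XY}$, where $q\in\mathcal M_d(\theta)$ and $\alpha,\beta$ are distributions with $\|\alpha\beta\|\subseteq\|q^{\downarrow XY}\|$. The marginal of such a distribution on $XY$ is $\alpha\beta$.

*Proof.* Let $Z=X\cap V$. A composition $f(X)\triangleright q$ equals $\psi q$ with $\psi=f/q^{\downarrow Z}$. Conversely, if $\psi q$ is a distribution, its marginal on $X$ is $f=\psi\,q^{\downarrow Z}$. This marginal is composable with $q$, and $f\triangleright q=\psi q$. This proves (i). Part (ii) follows from the definition, since $\alpha\triangleright\beta=\alpha\beta$. □

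By (i), a sweep of plain steps generates the hierarchical model with these steps as generators. Two such sweeps are model-equivalent exactly when they have the same maximal terms. Equivalence is therefore easy when all parentheses are nested to the right. By [15, 20], it is also easy when they are all nested to the left.

In all the sweeps below, the variables of a product step have occurred in earlier steps. By Remark 3.1 and Lemma 3.2, the positive part of the model is then obtained by normalizing the results of *positive runs*. A positive run starts with the function $1$ and treats the steps in order:

- at a plain step $X$, it multiplies the current function by an arbitrary positive function of $X$;
- at a product step $X\triangleright Y$, it divides the current function by its marginal on $XY$ and multiplies by arbitrary positive functions $\alpha(X)$ and $\beta(Y)$.

**Example 3.3.** Consider the sweep $\langle BC,\ AC,\ A\triangleright B,\ AC,\ BC\rangle$. The first two steps of a positive run give $z(BC)\,g(AC)$. The third divides by $c(A,B)=\sum_C gz$. The last two replace the numerator by arbitrary positive functions. So the positive members of the model are the distributions
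$$p=\frac{\psi(BC)\,\chi(AC)}{c(A,B)},$$
where $c$ has a positive factorization of width $d(C)$.

If all three variables are binary, Lemma 2.2 shows that these are the positive distributions generated by $\langle AB,AC,BC\rangle$. If $A$ and $B$ are ternary and $C$ is binary, there is a further constraint: the $3\times3$ matrix $(1/p(a,b,0))$ is singular. Thus $C$ acts as a hidden variable in the denominator, although it is observed.

## 4. THE EXPRESSIONS OF A PLAN

### 4.1. The construction

A *plan* consists of the following data.

- Two disjoint sets of variables $U=\{C_1,\dots,C_n\}$ and $W$. We put $K=UW$.
- For each $i$, a *chain*, that is, a sequence of distinct variables consisting of $C_i$ followed by zero or more variables of $W$. Different chains are disjoint. A set of two consecutive variables of a chain is a *link*, and $L$ is the set of the last variables of the chains.
- Distinct non-empty subsets $S_1,\dots,S_J$ of $U$, with $J\geq1$, listed by non-decreasing cardinality.
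- A non-empty family $\mathcal T$ of subsets of $W$.

Take new variables $B,A_0,\dots,A_J$ and put $O=A_0\cdots A_J$. The sweep $\theta$ of the plan has the following steps, in the order shown.

| Part | Steps |
|---|---|
| Stage $0$ | $UB$; all links; $LA_0$; $A_0\triangleright B$ |
| Supply part | $TB$ for each $T\in\mathcal T$ |
| Stage $j$, for $j=1,\dots,J$ | $(S_j\setminus\{C\})B$ for each $C\in S_j$; $KA_0\cdots A_{j-1}$; $S_jA_j$; $A_j\triangleright B$ |
| Closing part | $K\triangleright B$; $K\triangleright O$; $KO$; $KB$ |

**Tab. 1.** The steps of the sweep $\theta$.

The sweep $\eta$ of the plan is the same, except that it has one more plain step $UB$ at the end of the supply part. Both sweeps have frame $KOB$.

Fix a domain assignment $d$. Let $m_i$ be the least size of a variable on the chain of $C_i$. Choose a variable of this size on each chain, and let $S_0$ be the set of the chosen variables. Put
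$$r_j=d(S_j)\qquad(0\le j\le J),$$
so that $r_0=m_1\cdots m_n$. Finally, define
$$\mathit{demand}(d)=\sum_{j=1}^J\ \prod_{C_i\in S_j}(m_i-1),$$
$$\mathit{supply}(d)=\text{the number of $\mathcal T$-corners of $W$ other than }\mathbf 0 .$$

### 4.2. An upper bound on the two models

Let $\mathcal U_d$ be the set of probability distributions of the form
$$\frac{\psi(KB)\,\chi(KO)}{c_0(A_0,B)\cdots c_J(A_J,B)},\tag{2}$$
where $\psi$ and $\chi$ are non-negative and each $c_j$ has a positive factorization of width $r_j$. The two product steps of the closing part serve to make the next lemma true for distributions with zeros.

**Lemma 4.1.** For every $d$, we have $\mathcal M_d(\theta)\subseteq\mathcal M_d(\eta)\subseteq\mathcal U_d$.

*Proof.* The first inclusion holds because the extra step of $\eta$ may multiply by $1$.

For the second, let $p$ be the value of $\eta$ under a valid interpretation. Let $h_j$ be the value reached just before the step $A_j\triangleright B$, and let $c_j=h_j^{\downarrow A_jB}$. Each step other than the steps $A_j\triangleright B$ involves only variables of $KB$ or only variables of $KO$. By Lemma 3.2, $p$ therefore has the form (2) with these $c_j$, provided that $1/0$ is read as $0$. It remains to replace the $c_j$ by matrices that have positive factorizations.

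For every $j$ there are non-negative functions $g_j$ and $z_j$ such that
$$h_j^{\downarrow S_jA_jB}=g_j(S_j,A_j)\,z_j(S_j,B).\tag{3}$$
For $j\ge1$ this follows from Lemma 3.2(i), because $A_j$ first occurs in the step $S_jA_j$. For $j=0$, the distribution $h_0$ is a product of functions of $UB$, of the links and of $LA_0$. Put in one group the function of $UB$ and the links that precede the variables of $S_0$ on their chains. Put the remaining functions in a second group. The groups share only the variables of $S_0$, so summing over the other chain variables gives (3). Summing (3) over $S_j$ expresses $c_j$ as a sum of $r_j$ non-negative products.

Let $q'$ and $q''$ be the values reached after the steps $K\triangleright B$ and $K\triangleright O$, respectively. By Lemma 3.2(ii), the following supports are Cartesian products:
$$\|q'^{\downarrow KB}\|=\mathbf K'\times\mathbf B',\qquad \|q''^{\downarrow KO}\|=\mathbf K''\times\mathbf O'.$$
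By Remark 3.1, $\mathbf K''\subseteq\mathbf K'$, and $p(\mathbf k,\mathbf o,b)=0$ unless $b\in\mathbf B'$ and $\mathbf o\in\mathbf O'$. So we may take $\psi=0$ for $b\notin\mathbf B'$ and $\chi=0$ for $\mathbf o\notin\mathbf O'$. After this, $c_j$ matters only on $\mathbf A'_j\times\mathbf B'$, where $\mathbf A_j'$ is the projection of $\mathbf O'$ onto $A_j$.

Fix $\mathbf k\in\mathbf K''$. For $b\in\mathbf B'$, the pair $(\mathbf k,b)$ extends to a configuration in $\|q'\|$. Remark 3.1 and (3) then give $z_j(\mathbf k_{S_j},b)>0$. Using $q''$ in the same way, we get $g_j(\mathbf k_{S_j},a)>0$ for $a\in\mathbf A'_j$. Hence one of the $r_j$ products is positive on $\mathbf A'_j\times\mathbf B'$.

By Lemma 2.2(ii), the restriction of $c_j$ to this set has a positive factorization of width $r_j$. Extend its factors by the value $1$ to the other rows and columns. The resulting matrix can replace $c_j$ in (2) without changing $p$. □

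## 5. SUPPLY VS. DEMAND

Consider a positive run up to the end of stage $J$. Its *denominators* $c_j(A_j,B)$ are the marginals by which the steps $A_j\triangleright B$ divide. The chosen functions that do not involve $B$ are called *shared*.

For a fixed value $b$ of $B$, the plain steps containing $B$ contribute the following positive functions:

- an arbitrary function $\lambda_0(U)$, from the first step;
- an arbitrary $\mathcal T$-product $\sigma(W)$, from the supply part; in $\eta$ it may also be multiplied by an arbitrary function of $U$;
- for each $j\geq1$, an arbitrary product $\lambda_j(S_j)$ of functions of proper subsets of $S_j$, from stage $j$.

We call $\lambda=(\lambda_0,\sigma,\lambda_1,\dots,\lambda_J)$ the *column parameter* of $b$. It can be chosen separately for each $b$. The columns $c_j(\cdot,b)$ depend only on the shared functions, the column parameter of $b$, and the numbers $\beta(b)$ of the product steps.

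For $j\ge1$, a configuration of $S_j$ is *full* if none of its values is $0$. The other configurations are exactly the corners of the family of proper subsets of $S_j$. By Lemma 2.1, $\lambda_j$ can take arbitrary positive values at them.

### 5.1. Sufficient supply

**Theorem 5.1.** For every $d$, we have $\mathcal M_d(\eta)=\mathcal U_d$. If $\mathit{demand}(d)\le\mathit{supply}(d)$, then also $\mathcal M_d(\theta)=\mathcal U_d$.

*Proof.* By Lemma 4.1, we only need to show that each $p\in\mathcal U_d$ belongs to the model in question. Write $p$ in the form (2) with denominators
$$c_j^*(a,b)=\sum_{\mathbf s\in\mathbf S_j}g_j(\mathbf s,a)\,z_j^*(\mathbf s,b),$$
where $g_j$ and $z_j^*$ are positive.

It suffices to find a positive run in which every column $c_j(\cdot,b)$ is proportional to $c_j^*(\cdot,b)$. Indeed, continue such a run through the steps $K\triangleright B$ and $K\triangleright O$. The result is $\psi_0(KB)\chi_0(KO)/\prod_jc_j^*$, with $\psi_0$ and $\chi_0$ positive. By Lemma 3.2(i), the last two steps can multiply by $\chi/\chi_0$ and $\psi/\psi_0$, up to normalizing constants. This gives $p$.

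We construct the run in three steps. It will depend on a small number $\varepsilon>0$ and on maps
$$\tau_j:\mathbf S_j\to\mathbf K\quad\text{with}\quad\tau_j(\mathbf s)_{S_j}=\mathbf s\qquad(1\le j\le J),$$
which are chosen in Step 2.

*Step 1: the shared functions.* Regard configurations of $U$, $S_0$ and $L$ as integer vectors indexed by the chains. Then $\mathbf S_0$ is the box
$$\mathbf M=\prod_i\{0,\dots,m_i-1\},$$
which is contained in both $\mathbf U$ and $\mathbf L$.

Give each link of the $i$th chain the function $\varepsilon+\mathbb 1(x=y<m_i)$, where $x$ and $y$ are the values of its two variables. Multiplying these matrices along the chains gives a matrix $P_\varepsilon(\mathbf u,\mathbf s)$ from $U$ to $S_0$ and a matrix $R_\varepsilon(\mathbf s,\mathbf l)$ from $S_0$ to $L$. An empty segment of a chain contributes an identity matrix. The entries are polynomials in $\varepsilon$, and
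$$P_0(\mathbf u,\mathbf s)=\mathbb 1(\mathbf u=\mathbf s),\qquad R_0(\mathbf s,\mathbf l)=\mathbb 1(\mathbf s=\mathbf l).$$

For the step $LA_0$, use the function $g^\varepsilon(\mathbf l,a)$ that equals $1$ for $\mathbf l\notin\mathbf M$ and satisfies
$$\sum_{\mathbf l}R_\varepsilon(\mathbf s,\mathbf l)\,g^\varepsilon(\mathbf l,a)=g_0(\mathbf s,a)\qquad(\mathbf s\in\mathbf M).$$
This is a square linear system in the values with $\mathbf l\in\mathbf M$. At $\varepsilon=0$ its matrix is the identity and its solution is $g_0$. So it has a positive solution for small $\varepsilon$.

In the product steps take $\alpha=\beta=1$. For $j\ge1$, use $g_j$ for the step $S_jA_j$. Choose the function of the step $KA_0\cdots A_{j-1}$ so that the product of all the shared functions up to and including this step is
$$\Gamma_j(\mathbf k,a_0,\dots,a_{j-1})=\varepsilon+\mathbb 1\big(a_0=\dots=a_{j-1}=0,\ \ \mathbf k=\tau_j(\mathbf k_{S_j})\big).$$
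This is possible because the earlier shared functions are positive and involve only variables of $KA_0\cdots A_{j-1}$.

Let $\lambda$ be the column parameter of $b$. With the above choices,
$$c_j(a,b)=\sum_{\mathbf s}g_j(\mathbf s,a)\,z_j(\mathbf s),\tag{4}$$
where $z_0(\mathbf s)=\sum_{\mathbf u}\lambda_0(\mathbf u)P_\varepsilon(\mathbf u,\mathbf s)$ and, for $j\ge1$,
$$z_j(\mathbf s)=\sum_{\mathbf k:\ \mathbf k_{S_j}=\mathbf s}\ \ \sum_{a_0,\dots,a_{j-1}}\Gamma_j(\mathbf k,a_0,\dots,a_{j-1})\,\frac{(\sigma\lambda_0\cdots\lambda_j)(\mathbf k)}{c_0(a_0,b)\cdots c_{j-1}(a_{j-1},b)} .$$
These formulas still make sense at $\varepsilon=0$, where they give
$$z_0=\lambda_0|_{\mathbf M},\qquad z_j(\mathbf s)=\frac{(\sigma\lambda_0\cdots\lambda_j)(\tau_j(\mathbf s))}{c_0(0,b)\cdots c_{j-1}(0,b)} .\tag{5}$$
By induction on $j$, all $z_j$ and $c_j$ are positive and smooth in $(\varepsilon,\lambda)$ near every point with $\varepsilon=0$.

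*Step 2: the equations at $\varepsilon=0$.* We choose the maps $\tau_j$ so that, for arbitrary positive functions $y_0,\dots,y_J$, some column parameter satisfies
$$\lambda_0|_{\mathbf M}=y_0,\qquad(\sigma\lambda_0\cdots\lambda_j)(\tau_j(\mathbf s))=y_j(\mathbf s)\quad(j\ge1,\ \mathbf s\in\mathbf S_j).\tag{6}$$
For $j\geq1$ and $\mathbf s\in\mathbf S_j$, let $\bar{\mathbf s}$ be the extension of $\mathbf s$ to $U$ by zeros. Since the sets $S_1,\dots,S_J$ are distinct, all their full configurations have different extensions.

Consider first $\theta$, and assume that the supply meets the demand. Call a full configuration $\mathbf s$ *inner* if $\bar{\mathbf s}\in\mathbf M$, and *outer* otherwise. The total number of inner configurations is $\mathit{demand}(d)$. Hence there is an injection $\iota$ from them to the non-zero $\mathcal T$-corners of $W$. Put
$$\tau_j(\mathbf s)=\begin{cases}(\bar{\mathbf s},\iota(\mathbf s))&\text{if $\mathbf s$ is inner,}\\(\bar{\mathbf s},\mathbf 0)&\text{otherwise.}\end{cases}$$
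Each full configuration receives a *private unknown*: the value $\sigma(\iota(\mathbf s))$ if it is inner, and the value $\lambda_0(\bar{\mathbf s})$ if it is outer. These unknowns are distinct. Set $\sigma(\mathbf 0)=1$ and $\lambda_0|_{\mathbf M}=y_0$, and set to $1$ all other values of $\lambda_0$ that are not private unknowns.

Now treat $j=1,\dots,J$ in turn. If $\mathbf s\in\mathbf S_j$ is not full, then $\lambda_0(\bar{\mathbf s})$ has already been fixed. Indeed, if this value is a private unknown, it belongs to a set $S_i\subsetneq S_j$, and then $i<j$. So we can choose $\lambda_j$ to satisfy (6) at all configurations of $S_j$ that are not full. In the equation of a full configuration of $S_j$, the only factor still undetermined is its private unknown, and we solve for it. At the end, Lemma 2.1(ii) provides a $\mathcal T$-product $\sigma$ with the values so prescribed.

For $\eta$, no assumption on the supply is needed. Put $\tau_j(\mathbf s)=(\bar{\mathbf s},\mathbf 0)$ for all $\mathbf s$, let $\lambda_0$ be any positive extension of $y_0$, and let $\sigma$ be a function of $U$ alone. The private unknown of a full configuration $\mathbf s$ is now $\sigma(\bar{\mathbf s})$, and all other values of $\sigma$ are $1$. The same induction solves (6).

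*Step 3: passing to $\varepsilon>0$.* The logarithms of the column parameters form a vector space. Define
$$\Phi(\varepsilon,\log\lambda)=\Big(\log\frac{z_j(\mathbf s)}{z_j(\mathbf 0)}\Big)_{0\le j\le J,\ \mathbf s\in\mathbf S_j\setminus\{\mathbf 0\}} .$$
By (5), the map $\Phi(0,\cdot)$ is linear. By Step 2, it is onto. The implicit function theorem therefore shows that, for each fixed vector $v$, the equation $\Phi(\varepsilon,\log\lambda)=v$ has a solution for all sufficiently small $\varepsilon$.

Apply this to the vectors $\big(\log(z_j^*(\mathbf s,b)/z_j^*(\mathbf 0,b))\big)_{j,\mathbf s}$. There are finitely many values $b$, so a single $\varepsilon>0$ serves for all of them. For each $b$ we obtain a column parameter that makes every $z_j$ proportional to $z_j^*(\cdot,b)$. By (4), every $c_j(\cdot,b)$ is then proportional to $c_j^*(\cdot,b)$. □

### 5.2. Insufficient supply

We say that $d$ *separates* $\theta$ from $\eta$ if some polynomial in the probabilities vanishes on $\mathcal M_d(\theta)$ but does not vanish identically on $\mathcal M_d^+(\eta)$.

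**Theorem 5.2.** Let $\ell$ be the number of steps of $\theta$. Suppose that

(a) $d$ is constant on each chain;

(b) $d(A_j)=r_j$ for $0\le j\le J$;

(c) $d(B)>2\ell\,d(KO)$.

If $\mathit{demand}(d)>\mathit{supply}(d)$, then $d$ separates $\theta$ from $\eta$.

*Proof.* Put $r=\sum_{j=0}^J(r_j-1)$. For a positive distribution $p$ of the form (2), consider the $(d(B)-1)r$ numbers
$$\omega_j(a,b)=\frac{c_j(a,b)\,c_j(0,0)}{c_j(a,0)\,c_j(0,b)}\qquad(0\le j\le J,\ a\ne0,\ b\neq0).$$
Each is the reciprocal of the corresponding odds ratio of $p$ in $A_j$ and $B$, with all other variables set to $0$. So it is a ratio of monomials in the probabilities. By (b), Lemma 2.2(i) and Theorem 5.1, the vector $\omega$ takes every positive value on $\mathcal M_d^+(\eta)$.

We now count the parameters on which $\omega$ depends in a positive run of $\theta$. The closing part does not affect $\omega$. The shared functions have at most $\ell\,d(KO)$ values in total.

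Fix $b$, and multiply one of $\lambda_0,\sigma,\lambda_1,\dots,\lambda_J$, or one of the numbers $\beta(b)$, by a constant. By induction on $j$, each column $c_j(\cdot,b)$ is multiplied by a constant, so $\omega$ is unchanged. We may therefore disregard these constant factors. By Lemma 2.1(i) and (a), the number of parameters left for each $b$ is
$$(r_0-1)+\mathit{supply}(d)+\sum_{j=1}^J\Big(r_j-1-\prod_{C_i\in S_j}(m_i-1)\Big).$$
This equals $r+\mathit{supply}(d)-\mathit{demand}(d)$, which is at most $r-1$.

On $\mathcal M_d^+(\theta)$, the components of $\omega$ are thus rational functions of at most
$$\ell\,d(KO)+d(B)(r-1)$$
parameters. Since $r\le\ell\,d(KO)$, condition (c) makes this number smaller than $(d(B)-1)r$. Hence the components are algebraically dependent: there is a non-zero polynomial $F$ with $F(\omega)=0$ on $\mathcal M_d^+(\theta)$.

Multiply $F(\omega)$ by a sufficiently high power of the product of all the probabilities. The result is a polynomial that vanishes on $\mathcal M_d^+(\theta)$ and on every distribution with a zero. It does not vanish identically on $\mathcal M_d^+(\eta)$, where $\omega$ takes every positive value. □

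## 6. UNDECIDABILITY OF MODEL EQUIVALENCE

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [16]: the set of integer polynomials that have an integer zero is complete among the recursively enumerable sets under many-one reductions.

The demand of a plan is multilinear in the chain minima, whereas a long chain lets the supply use one minimum many times. So we first need an undecidable inequality whose left side is multilinear.

**Lemma 6.1.** Given an integer polynomial $H$, one can compute non-zero polynomials $P$ and $Q$ with non-negative integer coefficients, $P$ being multilinear, such that:

(i) if $H$ has no integer zero, then $P\le Q$ at all positive integer points;

(ii) if $H$ has an integer zero, then for every $k\ge1$ there is an integer point with all coordinates at least $k$ at which $P>Q$.

*Proof.* Let $H$ have $p$ indeterminates, and put
$$F(x_1,\dots,x_{2p})=1-H(x_1-x_{p+1},\dots,x_p-x_{2p})^2 .$$
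If $H$ has no integer zero, then $F\le0$ at all integer points. Otherwise $F=1$ at integer points whose coordinates are all arbitrarily large. Write $F=F^+-F^-$, where $F^+$ and $F^-$ are non-zero and have non-negative integer coefficients. Let $e\geq1$ bound their degrees.

Take indeterminates $y_{i,t}$ for $1\le i\le2p$ and $t\in\mathbb Z_e$. With a monomial $x^\alpha$ of degree at most $e$ associate
$$M_\alpha=\prod_i\sum_t y_{i,t+1}\cdots y_{i,t+\alpha_i},\qquad N_\alpha=\prod_i\sum_t y_{i,t}^{\alpha_i},$$
where an empty product is $1$. The polynomial $M_\alpha$ is multilinear. By the inequality of arithmetic and geometric means, $M_\alpha\le N_\alpha$ at positive points, with equality if $y_{i,t}$ does not depend on $t$.

Obtain $P$ from $F^+$ by replacing each $x^\alpha$ with $M_\alpha$. Obtain $Q$ from $F^-$ by replacing each $x^\alpha$ with $N_\alpha$. At positive points,
$$P-Q\le\sum_{t_1,\dots,t_{2p}}F(y_{1,t_1},\dots,y_{2p,t_{2p}}),$$
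again with equality if $y_{i,t}$ does not depend on $t$. Both statements follow. □

**Lemma 6.2.** Given an integer polynomial $H$, one can compute a plan such that:

(i) if $H$ has no integer zero, then $\mathit{demand}(d)\le\mathit{supply}(d)$ for every $d$;

(ii) if $H$ has an integer zero, then for every $k\geq1$ the variables of $K$ can be given sizes at least $k$, constant on each chain, for which the demand exceeds the supply.

*Proof.* Take $P(y)$ and $Q(y)$ from Lemma 6.1. Write them as sums of monomials with coefficient $1$, with repetitions allowed:
$$P=P_1+\dots+P_\mu,\qquad Q=Q_1+\dots+Q_\nu .$$
Introduce further indeterminates $w_t$, for $t\in\mathbb Z_{2\mu+1}$. The set $U$ has one variable for each of the indeterminates $y$ and $w$, and we give it the same name.

The sets $S_1,\dots,S_J$ are all the sets
$$\{w_t,w_{t+h}\}\cup X,$$
where $t\in\mathbb Z_{2\mu+1}$, $1\le h\le\mu$, and $X$ is a possibly empty set of indeterminates occurring in $P_h$. They are distinct, because the unordered pair $\{t,t+h\}$ determines $t$ and $h$.

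For each $t$ and each $l\in\{1,\dots,\nu\}$, form a set $T_{t,l}$ of new variables, one for each factor of the monomial $w_t^2Q_l$, counted with multiplicity. Append each new variable to the chain of the indeterminate for which it stands. Let $\mathcal T$ be the family of these disjoint sets, and let $W$ be their union.

Given $d$, evaluate each indeterminate at the least size on its chain. We have $\sum_{X\subseteq Y}\prod_{y\in X}(y-1)=\prod_{y\in Y}y$, and each $P_h$ is multilinear. Therefore
$$\mathit{demand}(d)=\sum_{h}\sum_t(w_t-1)(w_{t+h}-1)\,P_h(y).$$
Since the sets $T_{t,l}$ are disjoint,
$$\mathit{supply}(d)=\sum_{t,l}\big(d(T_{t,l})-1\big)\ \ge\ \sum_{t,l}\big(w_t^2Q_l(y)-1\big),$$
with equality if $d$ is constant on each chain.

*Proof of* (i). By the Cauchy–Schwarz inequality, $\sum_t(w_t-1)(w_{t+h}-1)\le\sum_t(w_t-1)^2$. Also $(w_t-1)^2Q_l(y)\le w_t^2Q_l(y)-1$ at positive integer points. With Lemma 6.1(i) we obtain
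$$\mathit{demand}(d)\le\sum_t(w_t-1)^2P(y)\le\sum_t(w_t-1)^2Q(y)\le\mathit{supply}(d).$$

*Proof of* (ii). Choose $y$ as in Lemma 6.1(ii), give all $w_t$ a common value $w\geq k$, and make $d$ constant on each chain accordingly. The demand is $(2\mu+1)(w-1)^2P(y)$, and the supply is less than $(2\mu+1)w^2Q(y)$. Since $P(y)>Q(y)$, the demand exceeds the supply for large $w$. □

We can now state the main result.

**Theorem 6.3.** Given an integer polynomial $H$, one can compute sweeps $\theta$ and $\eta$ with the same frame, $\theta$ being obtained from $\eta$ by deleting one term, such that:

(i) if $H$ has no integer zero, then $\mathcal M_d(\theta)=\mathcal M_d(\eta)$ for every $d$;

(ii) if $H$ has an integer zero, then for every $k\geq1$ some domain assignment with all sizes at least $k$ separates $\theta$ from $\eta$.

*Proof.* Take the two sweeps of the plan given by Lemma 6.2. Statement (i) follows from Theorem 5.1. For (ii), take the sizes on $K$ from Lemma 6.2(ii). Put $d(A_j)=r_j$, which is at least $k$. Choose $d(B)$ large enough and apply Theorem 5.2. □

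**Corollary 6.4.** Model equivalence of compositional expressions is undecidable; more precisely, it is $\Pi^0_1$-complete. The problem remains undecidable under any combination of the following changes:

(a) only domain assignments with all sizes at least a fixed number $k$ are considered;

(b) the models are replaced by their positive parts, their closures or their Zariski closures;

(c) equality is replaced by inclusion.

*Proof.* Theorem 6.3 reduces the non-existence of an integer zero to each of these problems. For (c), ask whether the model of $\eta$ is included in that of $\theta$.

For a fixed $d$, the validity and the value of an interpretation are described by polynomial equations and inequalities with integer coefficients, combined by Boolean connectives. Equality of two models is thus a first-order sentence about the real numbers, which is decidable by Tarski's theorem [17]. Running through all $d$ shows that non-equivalence is recursively enumerable. □

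**Corollary 6.5.** None of the following exists:

(i) a computable map from expressions to strings that gives two expressions the same image exactly when they are model-equivalent;

(ii) a recursively enumerable set of transformations such that two expressions are connected by a sequence of them exactly when they are model-equivalent;

(iii) a computable bound, in terms of the lengths of two non-equivalent expressions with the same frame, on the domain sizes needed to distinguish their models.

*Proof.* Either of (i) and (iii) would give a decision procedure, in the second case through Tarski's theorem. By (ii), model equivalence would be recursively enumerable. Its complement is recursively enumerable too, so it would be decidable. □

**Remark 6.6.** In [15] a term is called redundant when its table disappears from the symbolic formula for the value of the expression, and a procedure is given for finding such terms. Theorem 6.3 shows that no procedure can determine exactly which terms may be deleted without changing the model for any domains.

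## 7. BINARY VARIABLES

For fixed domains, the proof of Corollary 6.4 gives a decision procedure. The same plans show that the problem is nevertheless hard. We use the theorem of Valiant [19] that counting the satisfying assignments of a monotone 2-CNF formula, or equivalently the vertex covers of a graph, is #P-complete.

**Theorem 7.1.** Deciding whether two compositional expressions generate the same model when all variables are binary is #P-hard under polynomial-time Turing reductions. This holds even for sweeps that differ in one term.

*Proof.* Let $G$ be a graph with vertex set $W$ and at least one edge, and let $v$ be the number of its vertex covers. Regard the vertices as binary variables, and let $\mathcal T$ consist of the complements in $W$ of the edges. A configuration is a $\mathcal T$-corner exactly when its active set is not a vertex cover. So the supply is $2^{|W|}-v-1$.

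Let $1\le N\le2^{|W|}$. From the binary expansion of $N$ and the identity $2^e=(2^e-1)+(2^1-1)$, we obtain
$$N=\sum_{i=1}^n(2^{e_i}-1),\qquad 1\le e_i\le|W|,\quad n\le2|W|+2 .$$
Let $U=\{C_1,\dots,C_n\}$ with $d(C_i)=2^{e_i}$. Let the chain of $C_i$ consist of $C_i$ alone, and put $S_j=\{C_j\}$ for $1\le j\le n$. The demand of this plan is $N$.

Put $d(A_j)=r_j$, and let $d(B)$ be the least power of $2$ that satisfies condition (c) of Theorem 5.2. By Theorems 5.1 and 5.2,
$$\mathcal M_d(\theta)=\mathcal M_d(\eta)\quad\text{if and only if}\quad N\le2^{|W|}-v-1 .$$

Every size has the form $2^e$, with $e\geq1$ polynomially bounded in the size of $G$. Replace each variable of size $2^e$ by $e$ binary variables that always occur together. This only renames the configurations, and the two expressions can be written down in polynomial time. A binary search on $N$ now determines $v$. □

By Toda's theorem [18], the problem for binary variables lies outside the polynomial hierarchy unless that hierarchy collapses. Under the same proviso, equality of binary models cannot always be certified by a polynomial-size sequence of efficiently checkable transformations.

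## 8. FUTURE RESEARCH

Model equivalence is easy when the parentheses of both expressions are nested entirely to the left or entirely to the right. It becomes undecidable once a right-nested expression may use products of two tables as steps. Three questions are not settled by our construction.

First, both expressions of a plan are non-sequential. Is it decidable whether a given expression generates a given Bayesian model for all domains?

Second, the terms in our reduction contain unboundedly many variables. Is model equivalence decidable when the number of variables in a term is bounded?

Third, Theorem 7.1 is only a lower bound, and the exact complexity of the problem for fixed domains remains to be determined.

## REFERENCES

[1] A. P. Armen and R. J. Evans: Towards characterising Bayesian network models under selection. arXiv:1811.05530 (2018).

[2] D. M. Chickering: A transformational characterization of equivalent Bayesian network structures. In: Proc. XI Conference on Uncertainty in Artificial Intelligence, 1995, pp. 87–98.

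[3] R. J. Evans and V. Didelez: Recovering from selection bias using marginal structure in discrete models. In: Proc. UAI 2015 Workshop on Advances in Causal Inference, 2015.

[4] M. Frydenberg: The chain graph Markov property. Scand. J. Statist. *17* (1990), 333–353.

[5] Y. E. Ioannidis and R. Ramakrishnan: Containment of conjunctive queries: beyond relations as sets. ACM Trans. Database Systems *20* (1995), 288–324.

[6] R. Jiroušek: Composition of probability measures on finite spaces. In: Proc. XIII Conference on Uncertainty in Artificial Intelligence, 1997, pp. 274–281.

[7] R. Jiroušek and V. Kratochvíl: Foundations of compositional models: structural properties. Int. J. General Systems *44* (2015), 2–25.

[8] V. Kratochvíl: Probabilistic compositional models: solution of an equivalence problem. Int. J. Approx. Reasoning *54* (2013), 590–601.

[9] L. Kühne and G. Yashfe: On entropic and almost multilinear representability of matroids. arXiv:2206.03465 (2022).

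[10] S. L. Lauritzen: Graphical Models. Oxford University Press, Oxford 1996.

[11] C. T. Li: Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Trans. Inform. Theory *69* (2023), 3493–3510.

[12] C. T. Li: A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107 (2024).

[13] F. M. Malvestuto: Equivalence of compositional expressions and independence relations in compositional models. Kybernetika *50* (2014), 322–362.

[14] F. M. Malvestuto: Marginalization in models generated by compositional expressions. Kybernetika *51* (2015), 541–570.

[15] F. M. Malvestuto: Compositional models, Bayesian models and recursive factorization models. Kybernetika *52* (2016), 696–723.

[16] Yu. V. Matiyasevich: Hilbert's Tenth Problem. MIT Press, Cambridge 1993.

[17] A. Tarski: A Decision Method for Elementary Algebra and Geometry. Second edition. University of California Press, Berkeley 1951.

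[18] S. Toda: PP is as hard as the polynomial-time hierarchy. SIAM J. Comput. *20* (1991), 865–877.

[19] L. G. Valiant: The complexity of enumeration and reliability problems. SIAM J. Comput. *8* (1979), 410–421.

[20] T. Verma and J. Pearl: Equivalence and synthesis of causal models. In: Proc. VI Conference on Uncertainty in Artificial Intelligence, 1990, pp. 220–227.
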